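\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sig}{\Sigma^\star_{\rm ave}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\avg}{avg}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Functional Central Limit Theorem for\\
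Derivative-Free Constrained Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the inference theorems of Ye and Na for sketched
derivative-free stochastic sequential quadratic programming (SDF-SSQP): the
functional central limit theorem, the asymptotic normality of the averaged
primal--dual iterates, and the pivotal limit of the random-scaling statistic.
Near the solution, the method applies two successive moving averages to an i.i.d.\
sequence. The partial sums of a moving average satisfy the same recursion up to a
small correction, so neither average changes the Brownian limit. All nonlinear
errors are controlled by pathwise sums of squares and one Cauchy--Schwarz
inequality. The proof uses no stopping times, and the only limit theorems it quotes
are Donsker's theorem and martingale convergence. It covers the full parameter range
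of the original result. It also needs only two moments of the gradient noise and no
bound on the condition number of the sketch.
\end{abstract}

\section{Introduction}

We study online inference for a solution of the equality-constrained problem
\begin{equation}\label{eq:problem}
\min_{x\in\RR^d}\ f(x)=\EE[F(x;\xi)]\qquad\text{s.t.}\qquad c(x)=0,
\end{equation}
where $c:\RR^d\to\RR^m$ is deterministic and only values of $F(\cdot;\xi)$ and $c$
can be queried. The target is a Karush--Kuhn--Tucker (KKT) pair
$\theta^\star=(x^\star,\lambda^\star)$, that is, a stationary point of the Lagrangian
$\cL(x,\lambda)=f(x)+\lambda^\top c(x)$.

Without constraints, averaged stochastic gradient descent is asymptotically normal
\citep{PJ92}. A functional central limit theorem (CLT) for its partial sums gives
confidence intervals by random scaling, with no covariance estimate
\citep{Lee22,Li23}. For Problem \eqref{eq:problem}, \citet{NM25} analyzed a
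stochastic SQP method with a sketching solver, \citet{Du25} developed random scaling
for that method, and \citet{Na25} introduced a derivative-free method with momentum.
\citet{YN26} combined these ingredients in SDF-SSQP. Their main inference result,
Theorem~5.1, states that the iterates $\theta_k=(x_k,\lambda_k)$ satisfy
\begin{equation}\label{eq:fclt}
\frac1{\sqrt t}\sum_{k=0}^{\lfloor ut\rfloor-1}(\theta_k-\theta^\star)
\overset{d}{\Longrightarrow}(\Sig)^{1/2}B_{d+m}(u),\qquad u\in[0,1],
\end{equation}
where $B_{d+m}$ is a standard Brownian motion and $\Sig$ does not depend on the
sketch. Their Theorem~4.6 is the case $u=1$, and their Theorem~5.3 is the resulting
random-scaling limit.

Their proof, the only one we know of, fills the twenty subsections of their
Appendices C and D. It localizes by a stopping time and obtains mean-square rates by
an induction on the exponent. It then expands the iterates into nested sums of matrix
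products with six remainder sequences. The hardest step, their Lemma~5.2, extends a
maximal bound of \citet[Lemma~4]{Li23} to two nested averages by a blocking argument
and the inequalities of Chow and Burkholder. The bound of \citet{Li23} is needed as
well. In closely related work, \citet{WYN26} prove asymptotic normality for an
unconstrained sketched Newton method with gradient averaging. They handle the
momentum by summation by parts, and they too use a stopping time and more than two
moments.

In this paper, we prove \eqref{eq:fclt} by summing the recursions instead of solving
them. Write $u\approx v$ if the first $t$ partial sums of $u-v$ are uniformly
$o_p(\sqrt t)$. For an explicit i.i.d.\ sequence $\zeta_k$ and a fixed matrix
$\Gamma$, we show that the gradient tracking error $\eps_k$ and the iterate error
satisfy
\[
\eps_k\approx\zeta_k\qquad\text{and}\qquad\theta_k-\theta^\star\approx-\Gamma\eps_k .
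\]
Both relations follow from one lemma, and Donsker's theorem then gives
\eqref{eq:fclt}.

Several of the ideas have a history. Summation by parts is a standard tool for
averaged iterates, including on two time scales \citep{MP06}. \citet{WCK97} studied
averaging along individual sample paths, and \citet{Yin92} and \citet{KY93} treated
general noise by weak convergence. \citet{Li26} view a single recursion as a
smoother of the noise partial sums and quantify the effect under higher moments.
\citet[Appendix~D.1]{YN26} themselves bound their sketching remainder by Abel
summation. We also keep their integral formulas for the finite differences and their
splitting of the sketched step into a mean and a fluctuation, which goes back to
\citet{NM25}.

\medskip
\noindent\textbf{Technical Contributions.} Three changes account for the
simplification.
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=0pt]
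\item \textbf{One pathwise lemma for both averages.} We compare the partial sums of
a moving average with those of its input through the modulus of continuity of the
latter (Lemma~\ref{lem:filter}). The input need not be a martingale difference
sequence, so the lemma can be applied twice in a row. This replaces both maximal
bounds mentioned above. Since the comparison holds on each path, a random stepsize
multiplier requires no extra argument.

\item \textbf{Sums of squares in place of localized moments.} We bound
$\sum_{k<t}\|\theta_k-\theta^\star\|^2$ on each path (Lemma~\ref{lem:rate}). The
feedback between the iterates and the gradient estimates is absorbed in one step.
This removes the stopping time and the induction.

\item \textbf{Comparison with i.i.d.\ quantities at the solution.} We evaluate the
same samples and sketches at $\theta^\star$ (Lemmas~\ref{lem:estimators} and
\ref{lem:linear}). No conditional covariance limit or Lindeberg condition then has
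to be checked.
\end{enumerate}

\medskip
\noindent\textbf{Organization and notation.} Section~\ref{sec:method} recalls the
method. Section~\ref{sec:local} gives the assumptions and the local estimates,
Section~\ref{sec:inference} gives the limit theorems, and
Section~\ref{sec:conclusion} concludes. The appendices contain complete proofs, which
use no result of \citet{YN26}.

The norm $\|\cdot\|$ is Euclidean or spectral, $\sym(M)=(M+M^\top)/2$, and $P(M)$ is
the orthogonal projector onto the column space of $M$. Matrix products have the
largest index on the left. Sums start at $k=0$. For a sequence $u=\{u_k\}$, we set
\[
\cE_t(u)=\sum_{k<t}\|u_k\|^2,\qquad
\cM_t(u)=\max_{n\le t}\Big\|\sum_{k<n}u_k\Big\|,
\]
so that $u\approx v$ means $\cM_t(u-v)=o_p(\sqrt t)$. This relation is linear and
transitive, and it is unaffected by changing an almost surely finite number of terms.

The symbols $O$, $o$ and $\lesssim$ are \emph{pathwise}: the bounds hold almost
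surely, with constants and starting indices that may depend on the path. We write $C$
for such a constant and $\Upsilon$ for a deterministic one; both may change from line
to line. A finite random variable is $O_p(1)$, so a pathwise bound by an $O_p(a_t)$
or $o_p(a_t)$ quantity preserves that order.

\section{Sketched Derivative-Free SSQP}\label{sec:method}

This section restates the method of \citet{YN26} in compact notation. It uses the
sequences
\[
\alpha_k=\frac{\iota_1}{(k+1)^{p_1}},\qquad
\beta_k=\frac{\iota_2}{(k+1)^{p_2}}\le1,\qquad
b_k=\frac{\iota_3}{(k+1)^{p_3}},\qquad
\tilde b_k=\frac{\iota_4}{(k+1)^{p_4}},
\]
with $\iota_i,p_i>0$, and starts from deterministic $\theta_0$, $\bar g_{-1}$,
$\bar G_{-1}$ and $\bar B_{-1}=I$.

\subsection{Derivative estimates via momentum}

Iteration $k$ draws a sample $\xi_k$ and two directions
$\Delta_k,\tilde\Delta_k\in\RR^d$. Let $\Delta^{-1}$ be the vector of reciprocals of
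the entries of $\Delta$, and let $\Delta^{-\top}$ be its transpose. The simultaneous
perturbation estimates \citep{Spall92,Spall00} for a scalar function $\varphi$ are
\[
\hat\nabla_k\varphi=\frac{\varphi(x_k+b_k\Delta_k)-\varphi(x_k-b_k\Delta_k)}{2b_k}\Delta_k^{-1},
\qquad
\hat\nabla_k^2\varphi=\sym\Big(\frac{\hat\nabla_k\varphi(\cdot+\tilde b_k\tilde\Delta_k)-\hat\nabla_k\varphi}{\tilde b_k}\,\tilde\Delta_k^{-\top}\Big).
\]
Let $\hat g_k=\hat\nabla_kF(\cdot;\xi_k)$, let $\hat G_k$ have rows
$(\hat\nabla_kc^j)^\top$, and let
$\hat B_k=\hat\nabla_k^2\{F(\cdot;\xi_k)+\lambda_k^\top c\}$. The momentum step is
\[
(\bar g_k,\bar G_k,\bar B_k)=(1-\beta_k)(\bar g_{k-1},\bar G_{k-1},\bar B_{k-1})
+\beta_k(\hat g_k,\hat G_k,\hat B_k).
\]

\subsection{The sketched update}

A safeguard replaces $(\bar B_k,\bar G_k)$ by a pair $(\tilde B_k,\tilde G_k)$ for
which the matrix $\tilde W_k$ below is symmetric and invertible. Set
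\[
\tilde W_k=\begin{pmatrix}\tilde B_k&\tilde G_k^\top\\ \tilde G_k&0\end{pmatrix},
\qquad
\bar\nabla\cL_k=\begin{pmatrix}\bar g_k+\tilde G_k^\top\lambda_k\\ c(x_k)\end{pmatrix}.
\]
We form $\hat W_k$, $\bar W_k$ and $W^\star$ in the same way from
$(\hat B_k,\hat G_k)$, $(\bar B_k,\bar G_k)$ and
$(B^\star,G^\star):=(\nabla_x^2\cL(\theta^\star),\nabla c(x^\star))$.

The Newton system $\tilde W_kz=-\bar\nabla\cL_k$ is solved approximately by $s\ge1$
sketch-and-project steps \citep{GR15} with sketches $S_{k,j}$, starting from
$z_{k,0}=0$:
\[
z_{k,j+1}=z_{k,j}-\tilde W_kS_{k,j}(S_{k,j}^\top\tilde W_k^2S_{k,j})^\dagger
S_{k,j}^\top(\tilde W_kz_{k,j}+\bar\nabla\cL_k).
\]
Each step multiplies the error of the solver by $I-P(\tilde W_kS_{k,j})$. The update
$\theta_{k+1}=\theta_k+\bar\alpha_kz_{k,s}$ therefore reads
\begin{equation}\label{eq:update}
\theta_{k+1}=\theta_k-\bar\alpha_k\Big(I-\prod_{j=0}^{s-1}\{I-P(\tilde W_kS_{k,j})\}\Big)
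\tilde W_k^{-1}\bar\nabla\cL_k .
\end{equation}
The stepsize is adaptive, subject to
$\mu_k\alpha_k\le\bar\alpha_k\le\mu_k\alpha_k+\psi\alpha_k^p$ for a random sequence
$\mu_k$ and constants $\psi\ge0$, $p\ge1$.

Let $\cF_k$ be generated by the samples, directions, sketches and stepsizes of
iterations $0,\dots,k$, and let
$\cF_{k-2/3}=\sigma(\cF_{k-1},\xi_k,\Delta_k,\tilde\Delta_k)$. The safeguard at
iteration $k$ is $\cF_{k-2/3}$-measurable, and $\theta_k$ is $\cF_{k-1}$-measurable.

\section{Local Analysis}\label{sec:local}

We first state the assumptions and check that they follow from the original ones. We
then reduce the method to two linear recursions and bound the errors of this
reduction.

\subsection{Local assumptions}

\begin{assumption}[Regularity]\label{as:regular}
Almost surely, $\theta_k$ converges to a deterministic KKT pair $\theta^\star$, and
$W^\star$ is invertible. The functions $f$ and $c^j$ have Lipschitz Hessians on a ball
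$\cB=\{x:\|x-x^\star\|<\delta_{\rm loc}\}$.
\end{assumption}

\begin{assumption}[Samples and directions]\label{as:sample}
The variables $\xi_k,\Delta_k,\tilde\Delta_k$ and the $\sigma$-algebra $\cF_{k-1}$ are
mutually independent, with $\xi_k\sim\xi$ and $\Delta_k,\tilde\Delta_k\sim\Delta$. The
entries of $\Delta$ are independent and symmetric, with absolute values in
$[\kappa_1,\kappa_2]\subset(0,\infty)$. On $\cB$, we have $\EE[F(x;\xi)]=f(x)$, the
function $F(\cdot;\xi)$ is almost surely twice continuously differentiable, and
$L(\xi):=\sup_{x\in\cB}\|\nabla^2F(x;\xi)\|$ satisfies $\EE[L(\xi)^2]<\infty$. The
vector $\nabla F(x^\star;\xi)$ has mean $\nabla f(x^\star)$ and a finite second moment.
\end{assumption}

\begin{assumption}[Sketches]\label{as:sketch}
Given $\cF_{k-2/3}$, the sketches $S_{k,0},\dots,S_{k,s-1}$ are independent copies of
$S$. For some $\gamma_S>0$ and all $k$, we have
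$\EE_S[P(\tilde W_kS)]\succeq\gamma_SI$.
\end{assumption}

\begin{assumption}[Safeguard and parameters]\label{as:param}
We have $\tilde W_k=\bar W_k$ whenever $\bar W_k$ lies in a fixed neighborhood of
$W^\star$. Almost surely, $\mu_k$ is eventually equal to a random variable
$\mu\in(0,\infty)$. The exponents satisfy
\begin{equation}\label{eq:exponents}
\tfrac12<p_2<p_1<1,\qquad p_3>\tfrac14,\qquad
\min\{p_1-p_2,\ p_4,\ p_1(p-1)\}>\tfrac12(1-p_2).
\end{equation}
\end{assumption}

\begin{remark}[The original hypotheses imply ours]\label{rem:compare}
In this remark, numbered assumptions are those of \citet{YN26}, under which their
Theorems~4.6, 5.1 and 5.3 are stated.

Their Assumption~4.1 postulates $\theta_k\to\theta^\star$ almost surely, a full-rank
$G^\star$ and second-order sufficiency. The last two make $W^\star$ invertible. Their
Assumption~3.1 bounds the third derivatives near $x^\star$. Our conditions on samples,
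directions, sketches and $\mu_k$ are contained in their sampling scheme and their
Assumptions~3.2--3.5 and 4.2. Indeed, their gradient noise has $r$ moments with
$r(p_1-p_2)>1$, which forces $r>2$.

Their safeguard is inactive when
$\kappa_{1,\tilde G}I\preceq\bar G_k\bar G_k^\top\preceq\kappa_{2,\tilde G}I$,
$\|\bar B_k\|\le\kappa_{2,\tilde B}$, and
$x^\top\bar B_kx\ge\kappa_{1,\tilde B}$ for all unit $x\in\ker\bar G_k$. Their
hypotheses on these thresholds make each inequality strict at $(B^\star,G^\star)$, so
each holds in a neighborhood. For the last one, note that violating unit vectors
would otherwise accumulate at a unit $x\in\ker G^\star$ with
$x^\top B^\star x\le\kappa_{1,\tilde B}$.

Finally, their exponents satisfy
\[
\tfrac34<p_1<1,\quad\tfrac12<p_2<2p_1-1,\quad p_3>\tfrac14,\quad
p_4>\tfrac{p_3}2+\tfrac{1-p_2}4,\quad p>1+\tfrac{1-p_2}{2p_1}.
\]
These give \eqref{eq:exponents}, because $p_2<2p_1-1$ means $p_1-p_2>(1-p_2)/2$, and
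$p_3>1/4>(1-p_2)/2$. Their global convergence theorem is a separate result. Neither
their proof of \eqref{eq:fclt} nor ours uses it, and we do not revisit it.
\end{remark}

\subsection{Linearization and convergence rates}

Put $e_k=\theta_k-\theta^\star$ and $J_k=\Delta_k^{-1}\Delta_k^\top$. The noise that
survives in the limit is
\[
\zeta_k=J_k\{\nabla F(x^\star;\xi_k)-\nabla f(x^\star)\}.
\]
These vectors are i.i.d.\ and centered, with covariance
$\Omega^\star=\EE[\Delta^{-1}\Delta^\top\Cov(\nabla F(x^\star;\xi))\Delta\Delta^{-\top}]$.
Let $\Gamma$ consist of the first $d$ columns of $(W^\star)^{-1}$. The covariance in
\eqref{eq:fclt} is
\[
\Sig=(W^\star)^{-1}\diag(\Omega^\star,0)(W^\star)^{-1}=\Cov(\Gamma\zeta_k).
\]
The first lemma expands the raw derivative estimates at the solution.

\begin{lemma}\label{lem:estimators}
Under Assumptions~\ref{as:regular} and \ref{as:sample}, we have
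\begin{align}
\hat g_k+\hat G_k^\top\lambda^\star&=B^\star(x_k-x^\star)+\zeta_k+X_k+O(\|e_k\|^2+b_k^2),
\label{eq:rawg}\\
\hat W_k&=W^\star+Y_k+O(\|e_k\|+b_k+\tilde b_k),\label{eq:rawW}
\end{align}
where $X_k$ and $Y_k$ are martingale differences for $\{\cF_k\}$ with
\[
\EE[\|X_k\|^2\mid\cF_{k-1}]\le\Upsilon\min\{1,\|e_k\|^2+b_k^2\},\qquad
\EE[\|Y_k\|^2\mid\cF_{k-1}]\le\Upsilon .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{pf:estimators}.\end{proof}

We next define the tracking error and the ideal Newton step by
\[
\eps_k=\bar g_k+\bar G_k^\top\lambda^\star-B^\star(x_k-x^\star),\qquad
v_k=(W^\star)^{-1}\bar\nabla\cL_k,
\]
with $x_{-1}:=x_0$. The multiplier is frozen at $\lambda^\star$ so that
$\bar g_k+\bar G_k^\top\lambda^\star$ is an exact moving average of the left side of
\eqref{eq:rawg}. All higher-order terms will be bounded by the single remainder
\[
\rho_k=\eta_k(\|e_k\|+\|v_k\|),\qquad\text{where}\qquad
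\eta_k=\|\bar W_k-W^\star\|+\|e_k\|+\alpha_k^{p-1}+\alpha_k/\beta_k .
\]

\begin{lemma}\label{lem:linear}
Under Assumptions~\ref{as:regular}--\ref{as:param}, $\eta_k\to0$ almost surely, and
\begin{align}
e_{k+1}&=e_k-\mu\alpha_k\{Av_k+D_k+O(\rho_k)\},\label{eq:slow}\\
v_k&=e_k+\Gamma\eps_k+O(\rho_k),\label{eq:link}\\
\eps_k&=(1-\beta_k)\eps_{k-1}+\beta_k(\zeta_k+X_k+r_k),\qquad
r_k=O(b_k^2+\rho_k+\rho_{k-1}).\label{eq:fast}
\end{align}
Here $A\succeq\gamma_SI$ is a deterministic symmetric matrix, and $D_k$ is
$\cF_k$-measurable with $\|D_k\|\le2\|v_k\|$ and $\EE[D_k\mid\cF_{k-2/3}]=0$.
\end{lemma}
\begin{proof}See Appendix~\ref{pf:linear}.\end{proof}

Lemma~\ref{lem:linear} displays the two averages: \eqref{eq:fast} averages the noise
$\zeta_k$, and \eqref{eq:slow}--\eqref{eq:link} average $-\Gamma\eps_k$. The sketch
enters through the rate matrix $A$ and through $D_k$, which is as small as $v_k$. The
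next lemma supplies the only rates we need.

\begin{lemma}\label{lem:rate}
Under Assumptions~\ref{as:regular}--\ref{as:param}, we have
\[
\cE_t(e)+\cE_t(v)=O_p(t\beta_t)\qquad\text{and}\qquad\cE_t(\eta)=o_p(1/\beta_t).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{pf:rate}.\end{proof}

The product of the two bounds is $o_p(t)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:rho}
\sum_{k<t}\rho_k=o_p(\sqrt t).
\end{equation}

\section{Online Inference via Random Scaling}\label{sec:inference}

We now state the main theorem. By Remark~\ref{rem:compare}, it contains Theorems~4.6
and 5.1 of \citet{YN26}. Let $\bar\theta_t=t^{-1}\sum_{k<t}\theta_k$.

\begin{theorem}[Functional CLT]\label{thm:fclt}
Under Assumptions~\ref{as:regular}--\ref{as:param},
\begin{equation}\label{eq:representation}
\max_{n\le t}\Big\|\sum_{k<n}(\theta_k-\theta^\star)+\Gamma\sum_{k<n}\zeta_k\Big\|
=o_p(\sqrt t).
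\end{equation}
Consequently, \eqref{eq:fclt} holds in $D([0,1],\RR^{d+m})$ with the Skorokhod
topology, and
$\sqrt t(\bar\theta_t-\theta^\star)\overset{d}{\longrightarrow}\mathcal N(0,\Sig)$.
\end{theorem}
\begin{proof}See Appendix~\ref{pf:fclt}.\end{proof}

The proof applies the following lemma twice. A \emph{gain} is a sequence
$\gamma_k=\gamma_0(k+1)^{-a}$ with $\gamma_0>0$ and $a\in(0,1)$. We call $z$ a
\emph{$\gamma$-average} of $u$ if, for some initial value $z_{-1}$,
\begin{equation}\label{eq:average}
z_k=(1-\gamma_k)z_{k-1}+\gamma_ku_k,\qquad k\ge0 .
\end{equation}

\begin{lemma}\label{lem:filter}
Let $z$ be a $\gamma$-average of $u$, where the exponent $a$ is deterministic and
$\gamma_0$ may be random. If $u\approx\zeta'$ for some i.i.d.\ centered
square-integrable sequence $\zeta'$, then $z\approx\zeta'$.
\end{lemma}
\begin{proof}See Appendix~\ref{pf:filter}.\end{proof}

The conclusion of Lemma~\ref{lem:filter} has the same form as its hypothesis, and no
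filtration appears in either. This is why momentum causes no additional difficulty.
The gain does not appear in the conclusion, which explains why neither $A$ nor $\mu$
affects $\Sig$.

The continuous mapping argument of \citet{Lee22} now yields Theorem~5.3 of
\citet{YN26} and its confidence intervals.

\begin{theorem}[Random scaling]\label{thm:scaling}
Let Assumptions~\ref{as:regular}--\ref{as:param} hold with $\Omega^\star\succ0$, and
put
$V_t=t^{-2}\sum_{i=1}^ti^2(\bar\theta_i-\bar\theta_t)(\bar\theta_i-\bar\theta_t)^\top$.
For every $w\in\RR^{d+m}$ outside $\operatorname{span}((G^\star)^\top)\times\{0\}$,
\[
\frac{\sqrt t\,w^\top(\bar\theta_t-\theta^\star)}{\sqrt{w^\top V_tw}}
\overset{d}{\longrightarrow}
\frac{B_1(1)}{\sqrt{\int_0^1(B_1(u)-uB_1(1))^2\,du}} .
\]
If $U_{1-\phi/2}$ is the $(1-\phi/2)$-quantile of the limit, the interval
$w^\top\bar\theta_t\pm U_{1-\phi/2}\sqrt{w^\top V_tw/t}$ covers $w^\top\theta^\star$
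with probability tending to $1-\phi$.
\end{theorem}
\begin{proof}See Appendix~\ref{pf:scaling}.\end{proof}

\section{Conclusion}\label{sec:conclusion}

We derived the inference theory of SDF-SSQP from two deterministic properties of
moving averages. Up to an additive constant, they at most double a sum of squares, and
they preserve partial sums that vary little over short windows. Both properties follow
by dividing the recursion by its gain and summing. The argument also shows that three
of the original hypotheses are unnecessary: gradient moments beyond the second, the
bound on $\EE[\|S\|\|S^\dagger\|]$, and the restriction of the limiting stepsize
multiplier to a finite set. As in the original theorems, convergence of the iterates
to $\theta^\star$ is assumed.

\section*{Disclosure of AI usage}
The proofs and the text of this paper were produced by an AI system.

\appendix
\numberwithin{equation}{section}

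\section{Preliminary Lemmas}\label{app:prelim}

We quote two textbook results. First, nonnegative supermartingales and $L^2$-bounded
martingales converge almost surely \citep[Chapters~11--12]{Williams}. Second, by
Donsker's theorem \citep[Section~4.3]{Whitt}, if the vectors $\zeta'_k$ are i.i.d.\ and
centered with finite covariance $\Sigma$, then
$t^{-1/2}\sum_{k<\lfloor ut\rfloor}\zeta'_k$ converges weakly to $\Sigma^{1/2}$ times a
standard Brownian motion. Since the limit has continuous paths, every deterministic
$h_t=o(t)$ satisfies
\begin{equation}\label{eq:donsker}
\cM_t(\zeta')=O_p(\sqrt t),\qquad
\omega_t(\zeta'):=\max_{\substack{0\le i\le n\le t\\ n-i\le h_t}}
\Big\|\sum_{i\le k<n}\zeta'_k\Big\|=o_p(\sqrt t).
\end{equation}

The three lemmas below are elementary facts of a standard kind, and we include their
proofs. For a gain $\gamma_k$, put
\[
\ell_k=1/\gamma_k-1,\qquad\nu_k=\ell_{k+1}-\ell_k .
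\]
Since $0<a<1$, the sequence $\nu_k$ decreases to zero. Dividing \eqref{eq:average} by
$\gamma_k$ puts it in the telescoping form
\begin{equation}\label{eq:telescope}
(1-\nu_k)z_k+\ell_{k+1}z_k-\ell_kz_{k-1}=u_k .
\end{equation}

\begin{lemma}\label{lem:sum}
Let $\gamma_k$ be a gain.
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=0pt]
\item If $z_k\ge0$, $u_k\in\RR$ and $z_k\le(1-\gamma_k)z_{k-1}+\gamma_ku_k$ for all
large $k$, then $\sum_{k<t}z_k\le C+2\sum_{k<t}u_k$.
\item If $z$ is a $\gamma$-average of $u$, then $\cE_t(z)\le C+2\cE_t(u)$. If moreover
$u_k\to0$, then $z_k\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Choose $K$ so that the hypothesis, $\gamma_k\le1$ and $\nu_k\le1/2$ all hold for
$k\ge K$. For such $k$, \eqref{eq:telescope} holds with ``$\le$''. Summing and dropping
$\ell_tz_{t-1}\ge0$ gives
$\frac12\sum_{K\le k<t}z_k\le\ell_Kz_{K-1}+\sum_{K\le k<t}u_k$.

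(b) By convexity, (a) applies to $\|z_k\|^2$ and $\|u_k\|^2$. Also, for large $K$,
$\|z_k\|\le\prod_{i=K+1}^k(1-\gamma_i)\|z_K\|+\sup_{i>K}\|u_i\|$. Let $k\to\infty$ and
then $K\to\infty$.
\end{proof}

\begin{lemma}\label{lem:mart}
Let $u_k$ be adapted to a filtration $\{\cG_k\}$, with $\EE[u_k\mid\cG_{k-1}]=0$ and
$\EE[\|u_k\|^2\mid\cG_{k-1}]\le\sigma_k^2$. Here $\sigma_k$ is finite and
$\cG_{k-1}$-measurable, but need not be integrable.
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=0pt]
\item We have $\cM_t(u)\lesssim1+\cE_t(\sigma)$.
\item Suppose $\sigma_k^2\le\Upsilon$ and $p_2\in(1/2,1)$. The $\beta$-average $N$ of
$u$ with $N_{-1}=0$ satisfies $\cE_t(N)=O_p(t\beta_t)$, and $N_k\to0$ almost surely.
\end{enumerate}
\end{lemma}
\begin{proof}
We may work entrywise.

(a) Let $T_k=1+\sum_{i\le k}\sigma_i^2$. Then
$\sum_k\sigma_k^2/T_k^2\le\sum_k(1/T_{k-1}-1/T_k)\le1$. Hence the martingale
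$\sum_{k<n}u_k/T_k$ is bounded in $L^2$, and so its path is bounded by some $C$. As
$T_k$ is nondecreasing, Abel summation gives $|\sum_{k<n}u_k|\le2CT_{n-1}$.

(b) We have
$\EE[N_k^2\mid\cG_{k-1}]\le(1-\beta_k)N_{k-1}^2+\Upsilon\beta_k^2$. By
Lemma~\ref{lem:sum}(a), $\sum_{k<t}\EE[N_k^2]=O(t\beta_t)$. This gives the first claim
and $\liminf_k\EE[N_k^2]=0$. The nonnegative supermartingale
$N_k^2+\Upsilon\sum_{i>k}\beta_i^2$ converges almost surely, and its limit is zero by
Fatou's lemma.
\end{proof}

\begin{lemma}\label{lem:proj}
For invertible matrices $W,W'$ and any $S$,
\[
\|P(WS)-P(W'S)\|\le(\|W^{-1}\|+\|W'^{-1}\|)\,\|W-W'\| .
\]
\end{lemma}
\begin{proof}
Call the projectors $P$ and $P'$. The matrix $W'W^{-1}$ maps the range of $P$ into that
of $P'$, so $(I-P')P=(I-P')(W-W')W^{-1}P$ has norm at most $\|W^{-1}\|\|W-W'\|$.
Symmetrically, $\|P'(I-P)\|=\|(I-P)P'\|\le\|W'^{-1}\|\|W-W'\|$. Finally,
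$P-P'=(I-P')P-P'(I-P)$.
\end{proof}

\section{Proofs of Section~\ref{sec:local}}

\subsection{Proof of Lemma~\ref{lem:estimators}}\label{pf:estimators}

Let $\chi_k$ be the indicator of the event
$\|e_k\|+\sqrt d\,\kappa_2(b_k+\tilde b_k)<\delta_{\rm loc}$. It is
$\cF_{k-1}$-measurable, and almost surely it equals one for all large $k$. Put
$y_k=\hat g_k+\hat G_k^\top\lambda^\star$ and define
\[
X_k=\chi_k(y_k-\zeta_k)-\EE[\chi_k(y_k-\zeta_k)\mid\cF_{k-1}],\qquad
Y_k=\chi_k\hat W_k-\EE[\chi_k\hat W_k\mid\cF_{k-1}].
\]
We work on $\{\chi_k=1\}$, where all query points lie in $\cB$ and $\lambda_k$ is
bounded. With $\tilde J_k=\tilde\Delta_k^{-1}\tilde\Delta_k^\top$, the fundamental
theorem of calculus gives
\begin{equation}\label{eq:integral}
\begin{aligned}
\hat\nabla_k\varphi&=J_k\avg_{|\tau|\le b_k}\nabla\varphi(x_k+\tau\Delta_k),\\
\hat\nabla_k^2\varphi&=\sym\Big(J_k\avg_{|\tau|\le b_k,\ 0\le\tilde\tau\le\tilde b_k}
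\nabla^2\varphi(x_k+\tau\Delta_k+\tilde\tau\tilde\Delta_k)\,\tilde J_k^\top\Big),
\end{aligned}
\end{equation}
where $\avg$ denotes the normalized Lebesgue integral. The matrices $J_k,\tilde J_k$
are bounded, have mean $I$, and are independent of each other and of $\cF_{k-1}$.

\emph{Second moments.} We have $y_k=\hat\nabla_k\Phi_k$ for
$\Phi_k=F(\cdot;\xi_k)+c^\top\lambda^\star$, while the KKT condition gives
$\zeta_k=J_k\nabla\Phi_k(x^\star)$. Thus \eqref{eq:integral} yields
\[
\|y_k-\zeta_k\|\le\Upsilon(1+L(\xi_k))(\|e_k\|+b_k),\qquad
\|\hat W_k\|\le\Upsilon(1+L(\xi_k)).
\]
Since $\|e_k\|+b_k$ is bounded on $\{\chi_k=1\}$, the variables $X_k,Y_k$ are well
defined and obey the stated bounds.

\emph{Means.} The estimates are linear in function values, so integrating out $\xi_k$
replaces $F$ by $f$. For $x\in\cB$, we have, with deterministic constants,
\begin{gather*}
\nabla_x\cL(x,\lambda^\star)=B^\star(x-x^\star)+O(\|x-x^\star\|^2),\qquad
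\nabla c(x)=G^\star+O(\|x-x^\star\|),\\
\nabla_x^2\cL(x,\lambda_k)=B^\star+O(\|x-x^\star\|+\|e_k\|).
\end{gather*}
Insert these into \eqref{eq:integral}. As $\tau$ averages to zero and $J_k,\tilde J_k$
are independent with mean $I$,
\begin{align*}
\EE[y_k\mid\cF_{k-1}]&=B^\star(x_k-x^\star)+O(\|e_k\|^2+b_k^2),\\
\EE[\hat W_k\mid\cF_{k-1}]&=W^\star+O(\|e_k\|+b_k+\tilde b_k).
\end{align*}
Since $\EE[\zeta_k\mid\cF_{k-1}]=0$, this proves \eqref{eq:rawg} and \eqref{eq:rawW}.
\qed

\subsection{Proof of Lemma~\ref{lem:linear}}\label{pf:linear}

By \eqref{eq:rawW}, $\bar W_k-W^\star$ is the sum of the $\beta$-average of $Y$ started
at zero and a $\beta$-average of a sequence of order $\|e_k\|+b_k+\tilde b_k\to0$.
Lemmas~\ref{lem:mart}(b) and \ref{lem:sum}(b) therefore give
\begin{equation}\label{eq:W}
\bar W_k\to W^\star\ \text{ a.s.},\qquad
\cE_t(\bar W-W^\star)\lesssim O_p(t\beta_t)+\cE_t(e)+\cE_t(b)+\cE_t(\tilde b).
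\end{equation}
Hence $\eta_k\to0$, and eventually $\tilde W_k=\bar W_k$.

\emph{Proof of \eqref{eq:slow}.} Let $\bar P=\EE[P(W^\star S)]$. By
Lemma~\ref{lem:proj}, we may pass to the limit in Assumption~\ref{as:sketch}, which
gives $\gamma_SI\preceq\bar P\preceq I$. Define
\[
Q_k=I-\prod_{j=0}^{s-1}\{I-P(W^\star S_{k,j})\},\qquad
A=I-(I-\bar P)^s\succeq\gamma_SI,\qquad D_k=(Q_k-A)v_k .
\]
We have $\EE[Q_k\mid\cF_{k-2/3}]=A$ and $\|Q_k-A\|\le2$, and $v_k$ is
$\cF_{k-2/3}$-measurable. So $D_k$ has the stated properties. In \eqref{eq:update},
all factors of the product are contractions, so by Lemma~\ref{lem:proj} the matrix in
parentheses is $Q_k+O(\eta_k)$. Also,
\[
\tilde W_k^{-1}\bar\nabla\cL_k=\tilde W_k^{-1}W^\star v_k=v_k+O(\eta_k\|v_k\|),\qquad
\bar\alpha_k=\mu\alpha_k(1+O(\eta_k)).
\]
Thus $e_{k+1}-e_k=-\mu\alpha_k\{Q_kv_k+O(\eta_k\|v_k\|)\}$. This proves \eqref{eq:slow}
and shows that $\|e_{k+1}-e_k\|\lesssim\alpha_k\|v_k\|$.

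\emph{Proof of \eqref{eq:link}.} Once $\tilde G_k=\bar G_k$, we have
\[
\bar\nabla\cL_k
=\begin{pmatrix}\eps_k+B^\star(x_k-x^\star)+\bar G_k^\top(\lambda_k-\lambda^\star)\\
G^\star(x_k-x^\star)+O(\|e_k\|^2)\end{pmatrix}
=W^\star e_k+\begin{pmatrix}\eps_k\\0\end{pmatrix}+O(\eta_k\|e_k\|).
\]
Multiply by $(W^\star)^{-1}$.

\emph{Proof of \eqref{eq:fast}.} The momentum step and \eqref{eq:rawg} give the
recursion with
\[
r_k=O(\|e_k\|^2+b_k^2)+(1/\beta_k-1)B^\star(x_{k-1}-x_k).
\]
Here $\|e_k\|^2\le\rho_k$, and the last term is
$O(\alpha_{k-1}\|v_{k-1}\|/\beta_k)=O(\rho_{k-1})$. \qed

\subsection{Proof of Lemma~\ref{lem:rate}}\label{pf:rate}

Since $\eta_k\to0$, \eqref{eq:link} gives $\|v_k\|\lesssim\|e_k\|+\|\eps_k\|$, and hence
$\rho_k=o(\|e_k\|+\|\eps_k\|)$. Take squared norms in \eqref{eq:slow} and insert
\eqref{eq:link}. For large $k$, Young's inequality gives
\begin{align*}
\|e_{k+1}\|^2
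&\le\|e_k\|^2-2\mu\alpha_k\big\{\gamma_S\|e_k\|^2+e_k^\top D_k
-C\|e_k\|\|\eps_k\|-o(\|e_k\|^2+\|\eps_k\|^2)\big\}\\
&\le(1-\gamma_S\mu\alpha_k)\|e_k\|^2+\mu\alpha_k\big(C\|\eps_k\|^2-2e_k^\top D_k\big).
\end{align*}
We apply Lemma~\ref{lem:sum}(a) on each path, with gain $\gamma_S\mu\alpha_k$. The
terms $e_k^\top D_k$ satisfy the conditions of Lemma~\ref{lem:mart}(a) with
$\cG_{k-1}=\cF_{k-2/3}$ and $\sigma_k=2\|e_k\|\|v_k\|\le2\rho_k$. Therefore
\[
\cE_t(e)\lesssim1+\cE_t(\eps)+\Big|\sum_{k<t}e_k^\top D_k\Big|
\lesssim1+\cE_t(\eps)+\cE_t(\rho).
\]
Let $N$ be the $\beta$-average of $\zeta+X$ started at zero. By \eqref{eq:fast},
$\eps-N$ is a $\beta$-average of $r$. Since $\sum_kb_k^4<\infty$,
Lemma~\ref{lem:sum}(b) gives $\cE_t(\eps)\lesssim1+\cE_t(N)+\cE_t(\rho)$. Together
with $\|v_k\|\lesssim\|e_k\|+\|\eps_k\|$, these bounds yield
\[
\cE_t(e)+\cE_t(v)\le C\{1+\cE_t(N)+\cE_t(\rho)\}.
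\]
As $\eta_k\to0$, we have $C\rho_k^2\le\frac12(\|e_k\|^2+\|v_k\|^2)$ for all large $k$.
The last term can thus be absorbed on the left, and Lemma~\ref{lem:mart}(b) gives
\[
\cE_t(e)+\cE_t(v)\lesssim1+\cE_t(N)=O_p(t\beta_t).
\]
Combining this with \eqref{eq:W}, we obtain
\[
\cE_t(\eta)\lesssim O_p(t\beta_t)
+\sum_{k<t}\big(b_k^2+\tilde b_k^2+\alpha_k^{2(p-1)}+\alpha_k^2/\beta_k^2\big).
\]
By \eqref{eq:exponents}, each of $p_3$, $p_4$, $p_1(p-1)$ and $p_1-p_2$ exceeds
$(1-p_2)/2$. The summand is therefore $o(k^{p_2-1})$, and the sum is
$o(t^{p_2})=o(1/\beta_t)$. Finally, $t\beta_t=o(1/\beta_t)$ because $p_2>1/2$. \qed

\section{Proofs of Section~\ref{sec:inference}}

\subsection{Proof of Theorem~\ref{thm:fclt}}\label{pf:fclt}

By \eqref{eq:exponents}, both $t\beta_t$ and $\cE_t(b)$ are $o(\sqrt t)$.
Lemmas~\ref{lem:mart}(a) and \ref{lem:rate} then give
\[
\cM_t(X)+\cM_t(D)\lesssim1+\cE_t(e)+\cE_t(b)+\cE_t(v)=o_p(\sqrt t),
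\]
so $X\approx0$ and $D\approx0$. By \eqref{eq:rho}, $r\approx0$, and the same holds for
every sequence of order $\rho_k$.

By \eqref{eq:fast}, $\eps$ is a $\beta$-average of $\zeta+X+r\approx\zeta$.
Lemma~\ref{lem:filter} gives $\eps\approx\zeta$. Next, \eqref{eq:slow} and
\eqref{eq:link} can be written as
\[
e_{k+1}=(I-\mu\alpha_kA)e_k+\mu\alpha_kAu_k,\qquad
u_k=-\Gamma\eps_k-A^{-1}D_k+O(\rho_k),
\]
so that $u\approx-\Gamma\zeta$. If $q$ is an eigenvector of $A$ with eigenvalue
$\kappa>0$, then $q^\top e_{k+1}$ is an average of $q^\top u_k$ with gain
$\kappa\mu\alpha_k$. Applying Lemma~\ref{lem:filter} along an orthonormal eigenbasis
gives $\{e_{k+1}\}\approx-\Gamma\zeta$. Since $\sum_{k<n}(e_{k+1}-e_k)=e_n-e_0$ is
bounded on each path, we conclude that $e\approx-\Gamma\zeta$. This is
\eqref{eq:representation}.

Donsker's theorem for $-\Gamma\zeta_k$ and Slutsky's theorem give \eqref{eq:fclt}.
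Evaluating at time one gives the asymptotic normality. \qed

\subsection{Proof of Lemma~\ref{lem:filter}}\label{pf:filter}

Fix a sample path, and let $Z_n=\sum_{k<n}z_k$ and $U_n=\sum_{k<n}u_k$. Summing
\eqref{eq:telescope} over $k<n$ gives
\[
Z_n+\ell_nz_{n-1}=U_n+R_n,\qquad R_n:=\ell_0z_{-1}+\sum_{k<n}\nu_kz_k .
\]
Instead of estimating the boundary term $\ell_nz_{n-1}$, we substitute
$z_{n-1}=Z_n-Z_{n-1}$ and obtain
\begin{equation}\label{eq:same}
Z_n=(1-\gamma_n)Z_{n-1}+\gamma_n(U_n+R_n),\qquad n\ge1 .
\end{equation}
Thus the partial sums obey the original recursion, with the correction $R_n$.

We first bound $R_t^\ast:=\max_{n\le t}\|R_n\|$. Since $\nu_k$ is positive and
decreasing, Abel summation gives
$\|\sum_{j\le k<n}\nu_kz_k\|\le2\nu_j\cM_t(z)$ for $j\le n\le t$. Hence
$R_t^\ast\le C_j+2\nu_j\cM_t(z)$ for every fixed $j$. As $\nu_j\to0$,
\begin{equation}\label{eq:R}
R_t^\ast=o\big(\sqrt t+\cM_t(z)\big)=o\big(\sqrt t+\cM_t(u)+\cM_t(z-u)\big).
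\end{equation}

Take the window $h_t=\lceil t^{(1+a)/2}\rceil$ in the definition of $\omega_t$, so that
$h_t=o(t)$ and $h_t\gamma_t\to\infty$. Choose $K$ with $\gamma_K\le1$. For $K<n\le t$,
let $n'=\max\{K,n-h_t\}$. By \eqref{eq:same}, $Z_n$ is a convex combination of
$Z_{n'}$, with weight $\pi=\prod_{i=n'+1}^n(1-\gamma_i)$, and of the vectors $U_i+R_i$
for $n'<i\le n$. Each $U_i$ with $n'\le i\le n$ is within $\omega_t(u)$ of $U_n$, so
\[
\|Z_n-U_n\|\le\pi\|Z_{n'}-U_{n'}\|+\omega_t(u)+R_t^\ast .
\]
The first term is at most $\|Z_K-U_K\|$ if $n'=K$, and at most
$\exp(-h_t\gamma_t)\cM_t(z-u)$ otherwise. Maximizing over $n$ gives
\[
\cM_t(z-u)\le C+\exp(-h_t\gamma_t)\cM_t(z-u)+\omega_t(u)+R_t^\ast .
\]
We insert \eqref{eq:R} and absorb the multiples of $\cM_t(z-u)$ on the left. For large
$t$,
\begin{equation}\label{eq:pathwise}
\cM_t(z-u)\le2\omega_t(u)+o\big(\sqrt t+\cM_t(u)\big).
\end{equation}

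So far the argument is deterministic. Now $u\approx\zeta'$ and \eqref{eq:donsker} give
\[
\cM_t(u)=O_p(\sqrt t),\qquad
\omega_t(u)\le\omega_t(\zeta')+2\cM_t(u-\zeta')=o_p(\sqrt t).
\]
By \eqref{eq:pathwise}, $z\approx u\approx\zeta'$. \qed

\subsection{Proof of Theorem~\ref{thm:scaling}}\label{pf:scaling}

Let $\sigma^2=w^\top\Sig w=(\Gamma^\top w)^\top\Omega^\star(\Gamma^\top w)$. If
$\sigma=0$, then $\Gamma^\top w=0$, so $(W^\star)^{-1}w=(0,y)$ for some $y\in\RR^m$.
This means $w=((G^\star)^\top y,0)$, which is excluded. Hence $\sigma>0$.

By Theorem~\ref{thm:fclt}, $H_t(u):=t^{-1/2}\sum_{k<\lfloor ut\rfloor}w^\top e_k$
converges weakly to $\sigma B_1(u)$. The numerator of the statistic is $H_t(1)$, and
\[
w^\top V_tw=\frac1t\sum_{i=1}^t\Big(H_t(i/t)-\frac itH_t(1)\Big)^2
=\int_0^1\Big(H_t(u)-\frac{\lfloor ut\rfloor}tH_t(1)\Big)^2du,
\]
because the terms $i=0$ and $i=t$ both vanish. Skorokhod convergence to a continuous
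path is uniform, and $\lfloor ut\rfloor/t\to u$ uniformly. The continuous mapping
theorem therefore gives
\[
\big(H_t(1),\,w^\top V_tw\big)\overset{d}{\longrightarrow}
\Big(\sigma B_1(1),\ \sigma^2\int_0^1(B_1(u)-uB_1(1))^2\,du\Big).
\]
The integral is positive almost surely, so the ratio converges and $\sigma$ cancels.
Since $B_1(1)$ is independent of the Brownian bridge, the limit law is continuous and
symmetric. This gives the coverage statement. \qed

\end{document}
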